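# A Sharp Lower Bound for Spectrum-Preserving Preconditioning with Limited Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the matrix-vector complexity of the linear solve inside the hierarchical eigensolver of Hou, Huang, Lam and Zhang. The right-hand side is orthogonal to the leftmost eigenvectors of a stiffness–mass pencil, which leaves a restricted condition number $\kappa$. The mass matrix has condition number at most $1+\chi$. We allow $D$ deflation steps and write $L=\log(1/\epsilon)$. For $\kappa\ge\chi\ge20$ and $L/(D+1)\ge C_0\log\kappa$, with no bound on the unrestricted condition number, the worst-case number of products needed for accuracy $\epsilon$ in exact arithmetic has order
$$\sqrt\kappa\,L\Big(1+\frac{\rho}{\log(2+\rho)}\Big),\qquad \rho=\frac{L}{D+1}\sqrt{\frac\chi\kappa}.$$
The lower bound covers adaptive randomized algorithms, and a deterministic algorithm attains it. In particular, for fixed $\kappa$, $\chi$ and $D$, the cost $\log^2(1/\epsilon)$ of nested iteration can be reduced by a factor of order $\log\log(1/\epsilon)$ and by no more.

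## 1. Introduction

Computing many leftmost eigenpairs of a symmetric positive definite (SPD) matrix usually requires a long sequence of linear solves. Their right-hand sides are special, because they are orthogonal to the eigenvectors already found. The Conjugate Gradient (CG) method then converges at a rate set by the remaining spectrum. An ordinary preconditioner mixes the two parts of the spectrum and loses this advantage.

Hou, Huang, Lam and Zhang [11] build an eigensolver on this observation. They compress the operator to a stiffness matrix $A_{st}=\Psi^T\mathcal A\Psi$ and precondition it by the mass matrix $M=\Psi^T\Psi$, which keeps the two parts apart. To keep them apart, however, $M^{-1}$ is applied to full accuracy by an inner iteration. Each solve therefore costs a multiple of $\log^2(1/\epsilon)$ products. Deflated CG needs only one logarithm, but it applies the dense matrix of known eigenvectors in every step.

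Our purpose is to find the optimal cost at both extremes and between them. We work in exact arithmetic, in the matrix-vector model and the parameter range of Theorem 3.2. There are three contributions:

- We prove a lower bound on the number of products for each budget of deflation steps. For fixed condition numbers and a bounded number of deflations, it has order $\log^2(1/\epsilon)/\log\log(1/\epsilon)$.
- We give an algorithm that attains the bound. Without deflation, it replaces the cost $\sqrt{\kappa\chi}\,L^2$ of nested CG by $O(\sqrt\kappa L+\sqrt\chi L^2)$ or less.
- We identify when the ideal cost $O(\sqrt\kappa L)$ is attainable. Up to constants, one deflation for every $\kappa/\sqrt\chi$ products is necessary and sufficient.

### 1.1. Overview of the argument

The lower bound uses a family of small pencils with two parameters. The parameter $\sigma$ rotates the deflated subspace, and the parameter $s$ rescales one coordinate. We run an algorithm on $r$ right-hand sides and form an $r\times r$ determinant of its residuals. This determinant is roughly $\epsilon^r$ or smaller on admissible pencils.

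Since $s$ acts on only one coordinate, the degree of the determinant in $s^2$ is bounded by the number of steps, with no factor $r$. Its constant term in $s$ is a rational function of $\sigma$ whose degree is controlled by $r$ and the number of deflations. As $\sigma\to\infty$, the right-hand sides rotate into the slow eigenspace, where the residuals cannot be small. Comparing these facts gives the bound.

For the algorithm, we attach $r$ auxiliary vectors to the unknown through the mass matrix. One Chebyshev iteration on the enlarged system then reproduces $r$ successive shifted solves.

### 1.2. Previous Works

For a single SPD matrix, the lower bound $\Omega(\sqrt\kappa L)$ for deterministic algorithms is classical [12]. Randomized algorithms were treated in [1, 2], and the sharp order was proved by Dereziński, Epperly and Meyer [4]; see also Shamir [16]. These results give the first term of our bound. The second term comes from the interaction of two noncommuting matrices with a constraint on the right-hand side. Our reduction from randomized algorithms uses the random rotation technique of this literature. A determinant was used to measure progress in several directions by Simchowitz, El Alaoui and Recht [17].

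Deflated CG is developed in [13, 15]. Variants that project only at the start, or occasionally, are studied in [6, 8]. The effect of preconditioning on the special right-hand sides of eigensolvers is analyzed in [7], and inexact preconditioning in [9]. These works analyze particular iterations. We know of no earlier lower bound relating the number of deflations to the number of products.

The algorithm borrows three ideas: Riley's iterated regularization [14], the linearization of rational matrix functions by auxiliary unknowns [18], and the bounded extrapolation weights used in sigma-delta quantization by Güntürk [10] and by Deift, Güntürk and Krahmer [3].

### 1.3. Outline

Section 2 collects preliminaries and Section 3 states the main theorem. Section 4 reduces general algorithms to fixed recurrences. Sections 5 and 6 prove the lower bound, and Section 7 gives the algorithm. Section 8 compares the result with existing methods, and Section 9 concludes.

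## 2. Preliminaries

Unmarked norms are Euclidean or spectral, and logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1. Operator Compression

Let $\mathcal A$ be SPD, and let $\Phi$ have orthonormal columns with
$$\|x-\Phi\Phi^Tx\|^2\le\varepsilon\,x^T\mathcal Ax\quad\text{for all }x.\tag{2.1}$$
Put $\Psi=\mathcal A^{-1}\Phi(\Phi^T\mathcal A^{-1}\Phi)^{-1}$, and let $\delta\ge\lambda_{\max}(A_{st})$. It is shown in [11, Section 4] that $I\preceq M\preceq I+\varepsilon A_{st}$. With $A=A_{st}/\delta$ and $\chi=\varepsilon\delta$, this reads
$$0\prec A\preceq I\preceq M\preceq I+\chi A.\tag{2.2}$$

Conversely, every pair satisfying (2.2) is a compression. Let $B=(M-I)^{1/2}$, let $\mathcal A$ have the quadratic form $x^TAx+\|y-Bx\|^2$ in the variables $(x,y)$, and take $\Phi=\binom I0$. Then $\Psi=\binom IB$, so $A_{st}=A$ and $\Psi^T\Psi=M$. Since $\|y\|\le\sqrt\chi\,\|x\|_A+\|y-Bx\|$, condition (2.1) holds with $\varepsilon=\chi+1$.

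### 2.2. Polynomial Estimates

Let $f$ be a real polynomial of degree at most $n$, where $n\ge1$. Write $\|f\|_J$ for its maximum modulus on an interval $J$. We use three classical facts.

**(P1)** If $\mathcal N(J,n)$ is the set of $2n$ Chebyshev nodes of $J$, then $\|f\|_J\le2\max_{\mathcal N(J,n)}|f|$ [5].

**(P2)** For $z\in\mathbb C$, we have $|f(z)|\le\|f\|_J\exp\big(2n\sqrt{\operatorname{dist}(z,J)/|J|}\big)$. This is Bernstein's inequality $|f(z)|\le\|f\|_Je^{ng(z)}$, where the Green function $g$ satisfies $\cosh g(z)\le1+2\operatorname{dist}(z,J)/|J|$.

**(P3)** The coefficient of $x^n$ in $f$ has modulus at most $(2/\sigma_0)^n\|f\|_{[-\sigma_0,\sigma_0]}$.

We also need a standard minimum modulus estimate.

**Lemma 2.1.** *If a polynomial $f$ satisfies $f(0)=1$ and $|f|\le e^\xi$ on $|z|\le4$, then the mean of $\log|f|$ over $[\frac12,1]$ is at least $-8\xi$.*

*Proof.* By Jensen's formula, $f$ has at most $\xi/\log2$ zeros in $|z|<2$. Let $B$ be their Blaschke product for that disc. The function $\xi-\log|f/B|$ is harmonic and nonnegative there, and is at most $\xi$ at $0$. Harnack's inequality gives $\log|f/B|\ge-2\xi$ on $|z|\le1$.

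On $|z|\le1$, the factor of $B$ with zero $a$ has modulus at least $|z-a|/3$. Its logarithm therefore has mean at least $-1-\log12$ over $[\frac12,1]$. Finally, $2+(1+\log12)/\log2<8$. ∎

## 3. The Restricted Linear Problem

We now formalize the system solved in each extension step of [11].

**Definition 3.1.** Let $K\ge\kappa\ge\chi\ge20$, where $K=\infty$ is allowed. An instance $(A,M,V,w)$ of dimension $N$ is *admissible* if:

- (i) $A$ and $M$ are real symmetric and satisfy (2.2);
- (ii) for some $0\le m<N$, the columns of $V$ are the first $m$ eigenvectors of $Az=\lambda Mz$, whose eigenvalues $\lambda_1\le\dots\le\lambda_N$ satisfy $\lambda_1\ge1/K$ and $\lambda_{m+1}\ge1/\kappa$;
- (iii) $V^Tw=0$.

In the notation of [11], $\kappa$ is the bound $\mu_{m+1}\delta$ on the restricted condition number, and (iii) says that $w\in W_{m^+}$. The parameter $K$ bounds the unrestricted condition number. The solution $x_*=A^{-1}w$ lies in the span $\mathcal X$ of the last $N-m$ eigenvectors. Hence
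$$\|w\|\le\|x_*\|_A\le\|x_*\|\le\|x_*\|_M\le\kappa\|w\|.\tag{3.1}$$

An algorithm receives $w$ and the parameters. A **product** returns $Az$ or $Mz$ for a chosen vector $z$. A **deflation** returns $Z_Az$ or $Z_Mz$, where
$$Z_A=V(V^TAV)^{-1}V^T,\qquad Z_M=V(V^TMV)^{-1}V^T.$$
Both matrices are zero if $m=0$. Deflations thus provide the spectral projections and the exact solve on the known eigenspace. The algorithm may be adaptive and randomized, and all other computation is free.

For an accuracy $\epsilon$ and an integer $D\ge0$, put
$$L=\log\frac1\epsilon,\quad Y=\frac L{D+1},\quad\rho=Y\sqrt{\frac\chi\kappa},\quad\Lambda=\log(2+\rho),\quad\gamma=1+\frac\rho\Lambda,$$
and
$$Q=L\,\min\{\sqrt K,\ \gamma\sqrt\kappa\}.$$

**Theorem 3.2.** *There are absolute constants $c,C,C_0>0$ such that the following holds whenever $K\ge\kappa\ge\chi\ge20$ and $Y\ge C_0\log\kappa$.*

*(i) There is a distribution on admissible instances of dimension at most $(\kappa L)^C$ on which every algorithm with at most $cQ$ products and at most $D$ deflations achieves*
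$$\|w-Ax\|\le\epsilon\|x_*\|$$
*with probability at most $1/50$.*

*(ii) A deterministic algorithm with at most $CQ$ products and at most $D$ deflations achieves*
$$\|x-x_*\|\le\epsilon\|w\|$$
*on every admissible instance, in exact arithmetic.*

By (3.1), both parts also hold for the relative residual, the relative energy error and the relative Euclidean error.

## 4. Reduction To Fixed Recurrences

A *recurrence of type $(q,D)$* consists of fixed real coefficients and symbols $B_1,\dots,B_{q+D}$. Of these symbols, $q$ belong to $\{A,M\}$ and $D$ belong to $\{Z_A,Z_M\}$. The recurrence computes
$$v_0=w,\qquad v_i=B_i\sum_{j<i}c_{ij}v_j,\qquad x=\sum_jc_jv_j.$$
It can be evaluated on any four square matrices of equal size, and it acts blockwise on direct sums. We write its residual as $w-Ax=\mathcal Ew$. We regard the product $Ax$ as one more step, so that $p=q+1$ steps use $A$ or $M$.

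**Lemma 4.1.** *Suppose that on some admissible instance of dimension $n$, every recurrence of type $(q,D)$ has $\|\mathcal Ew\|>2\epsilon\|x_*\|$. Then there is a distribution on admissible instances of dimension $100n^2(q+D+1)$ on which every algorithm with at most $q$ products and $D$ deflations achieves $\|w-Ax\|\le\epsilon\|x_*\|$ with probability at most $1/50$.*

*Proof.* Let $T=q+D+1$ and $n'=100nT$. Put $\mathbf B=B\otimes I_{n'}$ for each of the four matrices, and $\mathbf w=w\otimes e_1$. Give the algorithm the instance with matrices $O^T\mathbf BO$ and right-hand side $O^T\mathbf w$, where $O$ is Haar orthogonal. This instance is admissible, and its solution has norm $\|x_*\|$.

Fix the algorithm's coins and pad its queries to the full budget. Denote the queries by $z_1,\dots,z_{T-1}$ and the output by $z_T$. We reveal $O$ gradually. At each moment it is known on the span $\mathcal K$ of the input and the previous queries and answers. Conditionally, it is uniform among orthogonal matrices with these values. Revealing $Oz$ or $O^Tz$, for a vector $z$ determined by the past, preserves this property.

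If $z_i$ has a nonzero component orthogonal to $\mathcal K$, the image of that component has a uniform direction in $(O\mathcal K)^\perp$. We generate this direction by projecting a fresh standard Gaussian vector $g_i$, which we draw at every step. By induction,
$$Oz_i\in\operatorname{span}\{\mathbf w,\ g_1,\dots,g_i,\ \mathbf B_1Oz_1,\dots,\mathbf B_{i-1}Oz_{i-1}\}.\tag{4.1}$$

View the $g_i$ as $n\times n'$ matrices. Their rows span a uniformly random subspace $\mathcal U$ of dimension $n'/100$. By Markov's inequality, $\|P_{\mathcal U}e_1\|^2\le\frac12$ with probability at least $49/50$. In that event there is a vector $f\perp\mathcal U$ with $f^Te_1=1$ and $\|f\|\le2$.

The map $\Pi=I\otimes f^T$ satisfies $\Pi g_i=0$, $\Pi\mathbf w=w$ and $\Pi\mathbf B=B\Pi$. By (4.1), $\Pi Oz_T$ is the output of some recurrence on the original instance. Therefore
$$2\|\mathbf w-\mathbf AOz_T\|\ge\|w-A\Pi Oz_T\|>2\epsilon\|x_*\|.\qquad∎$$

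The next lemma explains why a determinant of $r$ residuals has low degree. The empty minor equals $1$.

**Lemma 4.2.** *Let $W$ have $r$ columns. Every $r\times r$ minor of $\mathcal EW$ is a linear combination of terms*
$$(\text{a minor of }W)\cdot\prod_i(\text{a minor of }B_i),$$
*with one factor for each step. The coefficients do not depend on the entries of these matrices.*

*Proof.* Run the recurrence on $W$, and stack $v_0,\dots,v_i$ into a matrix $\mathbf Y_i$ with $r$ columns. Then $\mathbf Y_i=\operatorname{diag}(I,B_i)\,C_i\mathbf Y_{i-1}$ for a constant matrix $C_i$, and $\mathcal EW$ is a constant matrix times the last $\mathbf Y_i$. Every minor of $\operatorname{diag}(I,B_i)$ is zero or, up to sign, a minor of $B_i$. Apply the Cauchy–Binet formula repeatedly. ∎

## 5. A Family Of Hard Pencils

Fix an integer $r\ge1$, a number $0<\ell\le1/(8\kappa)$ with $K\ge4/\ell$, and a point $a\in[\ell,1/\kappa-2\ell]$. Set
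$$\nu=1+\ell,\qquad h=\frac4\chi,\qquad\alpha_k=a+\frac{(k-1)\ell}r,\qquad\beta_k=\frac{2+k/r}\kappa\qquad(1\le k\le r).$$
Let $A_0=\operatorname{diag}(\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_r)$ and
$$F=h\nu I-A_0=\operatorname{diag}(F_1,F_2).$$
The diagonal entries $f_k$ of $F_1$ and $f'_k$ of $F_2$ lie in $[1/\chi,2/5]$. Define the scaled Cauchy matrix
$$H_{kj}=\frac{f_kf_j'}{\nu(\alpha_k-\beta_j)}.$$
It satisfies $\nu(F_1^{-1}H-HF_2^{-1})=\mathbf 1\mathbf 1^T$, where $\mathbf 1$ denotes a vector of ones.

**Lemma 5.1.** *We have $\|H\|\le r\kappa$ and $|\det H|\ge(2\kappa^2)^{-r}\big(\sqrt{\kappa\ell}/17\big)^{r(r-1)}$.*

*Proof.* We have $1/\kappa\le\beta_j-\alpha_k\le3/\kappa$, which gives the norm bound. Next,
$$\prod_{j\ne k}\frac{|j-k|}r=\prod_{j=1}^r\frac{(j-1)!\,(r-j)!}{r^{r-1}}\ge\Big(\frac{(r-1)!}{(2r)^{r-1}}\Big)^r\ge(2e)^{-r(r-1)}.$$
Cauchy's determinant formula now gives
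$$\Big|\det\Big[\frac1{\beta_j-\alpha_k}\Big]\Big|\ge(2e)^{-r(r-1)}\Big(\frac\ell\kappa\Big)^{r(r-1)/2}\Big(\frac\kappa3\Big)^{r^2}\ge\Big(\frac{\sqrt{\kappa\ell}}{17}\Big)^{r(r-1)}.$$
The row and column scalings contribute a factor of at least $(2\kappa^2)^{-r}$. ∎

For real $\sigma$, define
$$R=\begin{pmatrix}I&\sigma^2H\\-\sigma^2H^T&I\end{pmatrix},\qquad[V_0,U_0]=F^{-1/2}R,\qquad b=\sigma F^{1/2}R^{-T}\mathbf 1,$$
where $V_0$ and $U_0$ have $r$ columns each. Since $R-I$ is skew-symmetric, $\|R^{-1}\|\le1$, and so $\|b\|\le|\sigma|\sqrt r$. Direct multiplication gives
$$V_0^TFU_0=0,\qquad\nu V_0^TU_0=\sigma^2\mathbf 1\mathbf 1^T,\qquad V_0^Tb=U_0^Tb=\sigma\mathbf 1.\tag{5.1}$$

We append one coordinate and put
$$\widehat M=\begin{pmatrix}\nu I&b\\b^T&1\end{pmatrix},\quad\widehat A=\begin{pmatrix}A_0&hb\\hb^T&h\end{pmatrix},\quad\widehat V=\begin{pmatrix}V_0\\-\sigma\mathbf 1^T\end{pmatrix},\quad W=\begin{pmatrix}FU_0\\0\end{pmatrix}.$$
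With $S=\operatorname{diag}(I_{2r},s)$ and $s\ne0$, our family is
$$A=S\widehat AS,\qquad M=S\widehat MS,\qquad V=S^{-1}\widehat V.\tag{5.2}$$

**Lemma 5.2.** *Let $\sigma_0=\ell/(\kappa r)$. If $|\sigma|\le\sigma_0$ and $s^2\in[2,\chi/5]$, then (5.2), with any column of $W$ as right-hand side, is admissible after a change of basis in the range of $V$. This range is exactly the span of the eigenvectors with eigenvalue below $1/\kappa$. Moreover, $\|W\|\le1$.*

*Proof.* At $\sigma=0$ the pencil is diagonal, with entries $(\alpha_k,\nu)$, $(\beta_k,\nu)$ and $(hs^2,s^2)$. Here $\ell\le\alpha_k\le1/\kappa-\ell$. Hence each of
$$M-I,\qquad I-A,\qquad I+\chi A-M,\qquad A-M/K$$
is at least $(\ell/2)I$, and every eigenvalue of $A-M/\kappa$ has modulus at least $\ell$.

For $|\sigma|\le\sigma_0$, each of these five matrices changes in norm by at most
$$3|s|\,\|b\|\le3\ell/\sqrt{5\kappa}<\ell/2.$$
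Thus (2.2) holds, $\lambda_1\ge1/K$, and $1/\kappa$ is never an eigenvalue of the pencil.

Define $\widehat U$ from $U_0$ in the same way as $\widehat V$ from $V_0$. By (5.1), the last rows of $\widehat M\widehat V$ and $\widehat M\widehat U$ vanish, and
$$\widehat V^T\widehat M\widehat U=V_0^T(\nu I-bb^T)U_0=0.$$
Also $\widehat A=h\widehat M-\operatorname{diag}(F,0)$. The range of $\widehat V$, the range of $\widehat U$ and the last coordinate axis are therefore mutually orthogonal for both $\widehat M$ and $\widehat A$. They span the whole space, so each is invariant under $\widehat M^{-1}\widehat A$.

The eigenvalues on these three subspaces depend continuously on $\sigma$ and cannot cross $1/\kappa$. At $\sigma=0$, exactly those on the first subspace lie below $1/\kappa$. This proves the claim about $V$.

Finally, $V^TW=V_0^TFU_0=0$. Since $\sigma^2\|H\|\le1$, we have $\|W\|^2\le2\|F\|\le1$. ∎

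For a given recurrence, let $\pi(\alpha)$ be its residual on the scalar data
$$A=\alpha,\qquad M=\nu,\qquad Z_A=Z_M=0,\qquad w=1.\tag{5.3}$$
Then $\pi$ is a polynomial of degree at most $p$ with $\pi(0)=1$. The following estimate is the main step of the lower bound.

**Theorem 5.3.** *Let $n_0=12rD+2r$. Suppose that a recurrence of type $(q,D)$ leaves a residual of norm at most $\zeta$ on each column of $W$, whenever $\sigma\in\mathcal N([-\sigma_0,\sigma_0],n_0)$, $s>0$ and $s^2\in\mathcal N([2,\chi/5],p+D)$. Then*
$$\sum_{k=1}^r\log\frac{|\pi(\alpha_k)|}\zeta\le\frac{11p}{\sqrt\chi}+C(D+1)r\Big[\log\frac{\kappa r}\ell+(r-1)\log\frac{17}{\sqrt{\kappa\ell}}\Big].$$

*Proof.* For $B\in\{A,M\}$, we have $Z_B=S^{-1}\widehat VG_B^{-1}\widehat V^TS^{-1}$, where
$$G_M=\nu V_0^TV_0-\sigma^2\mathbf 1\mathbf 1^T,\qquad G_A=V_0^TA_0V_0-h\sigma^2\mathbf 1\mathbf 1^T.$$
We use these formulas wherever $G_A$ and $G_M$ are invertible, whether or not the instance is admissible. Let $\Delta(\sigma,s)$ be the determinant of the first $r$ rows of $\mathcal EW$.

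**Step 1: dependence on $s$.** Given a minor, let $j\in\{0,1,2\}$ count how many of the last row and the last column it uses.

- A minor of $A$ or $M$ equals $s^j$ times a polynomial of degree at most $j$ in the entries of $b$, with coefficients independent of $\sigma$ and $s$.
- A minor of $Z_B$ equals $s^{-j}(\det G_B)^{-1}$ times a polynomial in $\sigma$.

The second statement holds because $\widehat V$ and $G_B$ are polynomial in $\sigma$ and, for row sets $I,J$ of equal size,
$$\det G_B\cdot\det\big(\widehat V_IG_B^{-1}\widehat V_J^T\big)=\pm\det\begin{pmatrix}G_B&\widehat V_J^T\\\widehat V_I&0\end{pmatrix}.$$

By Lemma 4.2, $\Delta$ is a Laurent polynomial in $s$ with exponents in $[-2D,2p]$. It is even, since replacing $s$ by $-s$ conjugates all four matrices by $\operatorname{diag}(I,-1)$, which fixes $W$. Thus, with $t=s^2$, the function $t^D\Delta$ is a polynomial in $t$ of degree at most $p+D$.

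Let $\Delta_0(\sigma)$ be the coefficient of $s^0$ in $\Delta$. Hadamard's inequality gives $|\Delta|\le\zeta^r$ at the nodes. The interval $[2,\chi/5]$ has length at least $\chi/10$, and the circle $|t|=1$ lies within distance $3$ of it. By (P1), (P2) and Cauchy's estimate, at each node $\sigma$,
$$|\Delta_0(\sigma)|\le2\chi^De^{11(p+D)/\sqrt\chi}\,\zeta^r.\tag{5.4}$$

**Step 2: dependence on $\sigma$.** Consider a term of Lemma 4.2 that contributes to $\Delta_0$. The deflations supply a total power of $s$ of at least $-2D$, so the products supply a total power of at most $2D$. The factors coming from products therefore have total degree at most $2D$ in $b$, however large $p$ is.

Since $(\det R)\,b$ is polynomial in $\sigma$, so is $\Gamma\Delta_0$, where
$$\Gamma=(\det R)^{2D}\prod_{\text{deflations }Z_B}\det G_B.$$
Each of $\det R$, $\det G_M$ and $\det G_A$ has degree $4r$. Their leading coefficients are $(\det H)^2$ multiplied by $1$, $\prod_j(\nu/f_j')$ and $\prod_j(\beta_j/f_j')$, respectively. So $\Gamma$ has degree $12rD$ and leading coefficient at least $\kappa^{-rD}|\det H|^{6D}$.

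For $|\sigma|\le\sigma_0$, we have $1\le\det R\le2^r$ and $0\prec G_B\preceq4\kappa I$. Hence on this interval
$$|\Gamma|\le(16\kappa)^{rD}.\tag{5.5}$$

**Step 3: the limit $\sigma\to\infty$.** Fix $s\ne0$. Since $H$ is invertible, $b\to0$, and
$$\sigma^{-2}\widehat V\to\begin{pmatrix}0\\-F_2^{-1/2}H^T\\0\end{pmatrix},\qquad\sigma^{-2}W\to\begin{pmatrix}F_1^{1/2}H\\0\\0\end{pmatrix}.$$
It follows that $A,M,Z_A,Z_M$ converge to diagonal matrices. For $k\le r$, their $k$th diagonal entries converge to $\alpha_k,\nu,0,0$. Therefore
$$\sigma^{-2r}\Delta(\sigma,s)\to\det\big(F_1^{1/2}H\big)\prod_k\pi(\alpha_k).$$
The limit does not depend on $s$. Pointwise convergence of Laurent polynomials of bounded degree implies convergence of their coefficients, so $\sigma^{-2r}\Delta_0$ has the same limit.

Consequently $\Gamma\Delta_0$ has degree at most $n_0$, and its coefficient of $\sigma^{n_0}$ has modulus at least
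$$\kappa^{-r(D+1)}|\det H|^{6D+1}\prod_k|\pi(\alpha_k)|.$$
By (P1), (P3), (5.4) and (5.5), the same coefficient has modulus at most
$$4\,(2/\sigma_0)^{n_0}(16\kappa)^{rD}\chi^De^{11(p+D)/\sqrt\chi}\,\zeta^r.$$
Take logarithms and apply Lemma 5.1. ∎

## 6. The Lower Bound

*Proof of Theorem 3.2(i).* Let $q=\lfloor cQ\rfloor$ and $p=q+1$, where $c\le1/800$ will be fixed at the end. By Lemma 4.1, it suffices to find one admissible instance of dimension $(\kappa L)^{O(1)}$ on which every recurrence of type $(q,D)$ has residual greater than $2\epsilon\|x_*\|$.

**The instance.** We distinguish two cases.

- *Case 1: $p<\sqrt\kappa L/3$.* Put $\nu=1$.
- *Case 2: $p\ge\sqrt\kappa L/3$.* Put $\ell=(L/(200p))^2$ and $\nu=1+\ell$. Here $2\le p\le2cQ$, so $4/K\le\ell\le1/(8\kappa)$. Let $r$ be an integer in $[1,Y]$, chosen below in terms of the parameters only.

In both cases, take the direct sum of the scalar instances (5.3) for $\alpha\in\mathcal N([\nu/\kappa,1],p)$. In Case 2, add one block (5.2) for each choice of a point $a\in\mathcal N([\ell,1/\kappa-2\ell],pr)$, a pair of nodes $(\sigma,s)$ from Theorem 5.3, and a column of $W$.

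In each block, the deflated space consists exactly of the eigenvectors with eigenvalue below $1/\kappa$. The direct sum is therefore admissible. Its dimension $n$ is at most $(\kappa L)^C$, and $\|x_*\|\le\kappa\sqrt n$ by (3.1).

Suppose that some recurrence has residual at most $2\epsilon\|x_*\|$. If $C_0$ is large enough, its residual on every block is at most $\frac12e^{-3L/4}$.

**The scalar blocks.** By (P1), $|\pi|\le e^{-3L/4}$ on $[\nu/\kappa,1]$, an interval of length at least $0.9$. Let $\alpha_*$ maximize $|\pi|$ on $[0,1]$. Since $|\pi(\alpha_*)|\ge\pi(0)=1$, (P2) gives
$$\frac\nu\kappa-\alpha_*\ge\frac{L^2}{8p^2}.\tag{6.1}$$
This is impossible in Case 1. In Case 2, the right side equals $5000\ell$, so $\alpha_*+4\ell\le1/\kappa$.

Apply Lemma 2.1 to $\pi(\alpha_*+2\ell z)/\pi(\alpha_*)$. By (P2) on $[0,1]$, we may take $\xi=2p\sqrt{8\ell}\le L/32$. So the mean of $\log|\pi|$ over $[\alpha_*+\ell,\alpha_*+2\ell]$ is at least $-L/4$. By averaging, some $a\in[\alpha_*+\ell,\alpha_*+\ell+\ell/r]$ satisfies
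$$\prod_{k=1}^r\big|\pi\big(a+(k-1)\ell/r\big)\big|\ge e^{-rL/4}.$$
The product is the modulus of a polynomial in $a$ of degree at most $pr$. By (P1), it is at least $\frac12e^{-rL/4}$ at one of the points $a$ used in the instance.

**The coupled blocks.** Apply Theorem 5.3 at this point, with $\zeta=e^{-3L/4}$. Since $p\le\gamma\sqrt\kappa L$, we have
$$1/\sqrt{\kappa\ell}\le200\gamma\le C(2+\rho).$$
Also $\rho\le Y$ and $r\le Y$. We obtain
$$\frac{rL}2\le\frac{11p}{\sqrt\chi}+C_1(D+1)r\big[\log(\kappa Y)+(r-1)\Lambda\big],\tag{6.2}$$
where $C_1\ge1$ is an absolute constant independent of $c$ and $C_0$.

Choose $r=\lceil Y/(8C_1\Lambda)\rceil$, and take $C_0$ so large that $C_1\log(\kappa Y)\le Y/8$. The last term of (6.2) is then at most $rL/4$. Hence
$$p\ge\frac{\sqrt\chi\,rL}{44}\ge\frac{\sqrt\kappa L}{352C_1}\cdot\frac\rho\Lambda.$$
Together with $p\ge\sqrt\kappa L/3$, this gives
$$Q\le\gamma\sqrt\kappa L\le(3+352C_1)\,p\le2c(3+352C_1)\,Q.$$
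For small enough $c$, this is a contradiction. ∎

## 7. Overall Algorithm

For $\tau>0$ and an integer $r\ge1$, define
$$E=\tau(A+\tau M)^{-1}M,\qquad\mathcal S=\sum_{k=0}^{r-1}E^k(A+\tau M)^{-1}.$$
Then $I-\mathcal SA=E^r$. The matrix $E$ is a contraction in the $M$-norm. It preserves $\mathcal X$, and its norm there is at most $\kappa\tau/(1+\kappa\tau)$. Applying $\mathcal S$ directly takes $r$ shifted solves. We show that it can be done for about the price of one.

**Lemma 7.1** (cf. [3, 10]). *There are nodes $\theta_1,\dots,\theta_r\in[\chi,\chi r^2]$ and nonzero real weights $\omega_j$ with*
$$\sum_j\omega_j=1,\qquad\sum_j\omega_j\theta_j^i=0\quad(0<i<r),\qquad\sum_j|\omega_j|\le4.$$

*Proof.* The case $r=1$ is trivial. Otherwise, let the nodes be the extreme points of the Chebyshev polynomial $T_{r-1}$, transplanted to $[\chi,\chi r^2]$. Let $\omega_j$ be the Lagrange weights for evaluation at $0$. They alternate in sign, so
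$$\sum_j|\omega_j|=T_{r-1}\Big(\frac{r^2+1}{r^2-1}\Big)=\cosh\Big((r-1)\log\frac{r+1}{r-1}\Big)\le\cosh2<4.\qquad∎$$

**Theorem 7.2.** *Assume (2.2), $\tau\chi r^2\le1$ and $0<\epsilon'<1$. For any vector $v$, one can compute a vector $\mathrm{Sweep}(v)$ with $\|\mathrm{Sweep}(v)-\mathcal Sv\|\le\epsilon'\|v\|$ using*
$$O\Big(\tau^{-1/2}\Big(r+\log\frac1{\tau\epsilon'}\Big)\Big)$$
*products and no deflation.*

*Proof.* Put $M_j=2|\omega_j|M-\omega_jI$. Then $M_j\succ0$ and $\sum_jM_j\preceq12M\preceq24\chi I$. For $u=(u_0,\dots,u_r)$, define
$$(\mathcal Tu)_0=(A+\tau M)u_0+\sum_j\theta_j^{-1}M_j(u_0-u_j),\qquad(\mathcal Tu)_j=\theta_j^{-1}(u_j-u_0).$$
After collecting terms, one application of $\mathcal T$ costs one product with $A$ and one with $M$.

The operator $\mathcal T$ is self-adjoint for the inner product with
$$\|u\|_*^2=\|u_0\|^2+\sum_j\|u_j\|_{M_j}^2.$$
Its quadratic form is
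$$\mathfrak a(u)=u_0^T(A+\tau M)u_0+\sum_j\theta_j^{-1}\|u_j-u_0\|_{M_j}^2.$$
Since $\chi\le\theta_j\le1/\tau$, we have $\mathfrak a(u)\le51\|u\|_*^2$ and
$$\|u\|_*^2\le25\|u_0\|_M^2+2\sum_j\|u_j-u_0\|_{M_j}^2\le\frac{25}\tau\,\mathfrak a(u).$$
So the spectrum of $\mathcal T$ lies in $[\tau/25,51]$.

Let $\mathbf v=(v,0,\dots,0)$, and solve $(\mathcal T-\tau z)u=\mathbf v$ for small $z$. Eliminating $u_j=u_0/(1-\tau\theta_jz)$ gives
$$\Big[A+\tau\big(1-G(z)\big)M-\tau z\Big(1-\sum_j\frac{\omega_j}{1-\tau\theta_jz}\Big)I\Big]u_0=v,\qquad G(z)=\sum_j\frac{2|\omega_j|z}{1-\tau\theta_jz}.$$
By Lemma 7.1, the coefficient of $I$ is $O(z^{r+1})$. Therefore
$$\sum_{i\ge0}z^i\tau^i(\mathcal T^{-i-1}\mathbf v)_0=\sum_{k\ge0}G(z)^kE^k(A+\tau M)^{-1}v+O(z^{r+1}).\tag{7.1}$$

The Taylor coefficients of $G$ satisfy $G_1\ge2$ and $0\le G_i\le G_1$. On $|z|=\frac13$, this gives $|G(z)-G_1z|\le G_1/6$. By Rouché's theorem, $G$ has an analytic inverse $z(\eta)$ on $|\eta|<\frac13$, with $z(0)=0$ and $|z(\eta)|<\frac13$. The coefficient of $\eta^k$ in $z(\eta)^i$ is real, vanishes for $k<i$, and has modulus at most $3^{k-i}$.

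Substitute $z=z(\eta)$ in (7.1), and add the coefficients of $\eta^0,\dots,\eta^{r-1}$. This yields the exact identity
$$\mathcal Sv=\big(\varphi(\mathcal T)\mathbf v\big)_0,\qquad\varphi(x)=\sum_{i<r}d_i\tau^ix^{-i-1},\qquad|d_i|\le3^r,$$
where the $d_i$ depend only on $\tau$, $\chi$ and $r$.

The Bernstein ellipse of $[\tau/25,51]$ through $\tau/50$ has parameter $\varrho\ge1+\sqrt\tau/26$. Inside it, $|\varphi|\le300^r/\tau$. A function analytic and bounded by $B$ in such an ellipse differs from its Chebyshev truncation of degree $n$ by at most $2B\varrho^{-n}/(\varrho-1)$ on the interval [19, Theorem 8.2]. Take $\mathrm{Sweep}(v)=(\varphi_n(\mathcal T)\mathbf v)_0$, where $\varphi_n$ is this truncation. Since $\|\mathbf v\|_*=\|v\|$ and $\|u_0\|\le\|u\|_*$, the stated degree suffices. ∎

**Choice Of Parameters.** We take
$$\tau=\frac1{\kappa\gamma^2},\qquad r=\Big\lceil\frac Y{2\Lambda}\Big\rceil,\qquad\epsilon'=\frac{e^{-4Y}}6.$$
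Since $\Lambda\le\log(2+Y)\le Y$, we have $r\le Y/\Lambda\le\gamma\sqrt{\kappa/\chi}$. Thus $\tau\chi r^2\le1$.

> **Algorithm 1: Restricted Solve With $D$ Deflations**
>
> 1. Set $x=0$.
> 2. For $i=0,\dots,D$:
>    - repeat six times: $x\leftarrow x+\mathrm{Sweep}(w-Ax)$;
>    - if $i<D$, set $x\leftarrow x-Z_MMx$.
> 3. Return $x$.

*Proof of Theorem 3.2(ii).* The matrix $I-Z_MM$ is the $M$-orthogonal projection onto $\mathcal X$, and it fixes $x_*$. So the error $y=x_*-x$ lies in $\mathcal X$ at the start of every cycle, and deflation does not increase $\|y\|_M$.

One sweep replaces $y$ by $E^ry-f$, where
$$\|f\|_M\le\sqrt{2\chi}\,\epsilon'\|Ay\|\le\tfrac16e^{-3Y}\|y\|_M.$$
We also have
$$1+\gamma^2=2+\frac{2\rho}\Lambda+\frac{\rho^2}{\Lambda^2}\ge2+\rho,$$
because either $\Lambda\le2$ or $\rho\ge\Lambda^2$. Hence the norm of $E^{6r}$ on $\mathcal X$ is at most $e^{-6r\Lambda}\le e^{-3Y}$. Since $E$ is a contraction on the whole space, each cycle multiplies $\|y\|_M$ by at most
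$$e^{-3Y}+\big(1+\tfrac16e^{-3Y}\big)^6-1\le e^{-2Y}.$$
By (3.1), the final error is at most $\kappa e^{-2L}\|w\|\le\epsilon\|w\|$.

By Theorem 7.2, a sweep costs $O(\gamma\sqrt\kappa\,Y)$ products. The total is $O(\gamma\sqrt\kappa\,L)$.

If $K<\gamma^2\kappa$, we use unpreconditioned CG instead. In that case $I/K\preceq A\preceq I$ and $\log K=O(L)$, so $O(\sqrt KL)$ products suffice. ∎

Algorithm 1 stores $O(r)$ vectors and performs $O(r)$ vector operations per product. These operations are not counted in $Q$. They are dominated by the products when the matrices have at least order $r$ nonzero entries per row.

## 8. Comparison With Nested And Deflated CG

We take $K=\infty$ and keep the assumptions of Theorem 3.2. The estimate in [11, Section 4] corresponds to $O(\kappa\chi L^2)$ products per solve. The usual square-root rate of CG improves it to the first line of the table.

| Method | Products | Deflations |
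|---|---|---|
| Nested CG [11] | $O(\sqrt{\kappa\chi}\,L^2)$ | $0$ |
| Optimal without deflation | $\Theta\Big(\sqrt\kappa L+\dfrac{\sqrt\chi L^2}{\log(2+L\sqrt{\chi/\kappa})}\Big)$ | $0$ |
| Deflated CG [13, 15] | $O(\sqrt\kappa L)$ | $O(\sqrt\kappa L)$ |
| Optimal with $D$ deflations | $\Theta(\gamma\sqrt\kappa L)$ | $D$ |

In the multilevel scheme of [11], $\chi$ is a constant and $\kappa$ is proportional to a power of $L+\log n$, where $n$ is the size of the original matrix. Suppose that $\kappa\asymp L^a$ for a fixed $a\ge0$. The bound for nested CG is then $L^{2+a/2}$. The optimum without deflation has order $L^2/\log L$ for $a<2$, and $L^{1+a/2}$ for $a\ge2$.

The ideal cost $O(\sqrt\kappa L)$ is attainable exactly when $\rho=O(1)$, that is, when
$$D+1=\Omega\big(L\sqrt{\chi/\kappa}\big).$$
This amounts to one deflation per $\kappa/\sqrt\chi$ products.

A deflation uses the dense matrix $V$, so it is expensive when $m$ is large. The theorem also determines the best balance between the two operations.

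**Corollary 8.1.** *Fix $\kappa\ge\chi\ge20$ and let $K=\infty$. Charge $1$ for a product and $g$ for a deflation, where $g$ is sufficiently large and $g\log g\le L^2$. The optimal worst-case total charge is $\Theta\big(L\sqrt{g/\log g}\big)$, with constants depending on $\kappa$ and $\chi$.*

*Proof.* Take $D=\lceil L/\sqrt{g\log g}\rceil$. Then $Y\asymp\sqrt{g\log g}$, and both $Q$ and $gD$ have the stated order. Theorem 3.2(ii) gives the upper bound. An algorithm whose charge is a sufficiently small multiple of this order uses at most $D$ deflations and at most $cQ$ products. It fails by Theorem 3.2(i). ∎

## 9. Conclusion And Future Works

We have determined, up to absolute constants, the trade-off between products and deflations for the restricted solve of [11], in the range $\kappa\ge\chi\ge20$ and $L/(D+1)\ge C_0\log\kappa$. The product of the two condition number factors in nested CG can be avoided. The second factor $\log(1/\epsilon)$ cannot be avoided, apart from a double logarithm, when $\kappa$, $\chi$ and $D$ are fixed and $K$ is unrestricted.

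The lower bound concerns one solve in the matrix-vector model, with a number of deflated eigenvectors that is polynomial in $\kappa L$. It does not apply to methods that read matrix entries, and it is not a lower bound for the whole eigenproblem. Two further questions are the optimal cost when only a few eigenvectors have been deflated, and the behavior of Algorithm 1 with rounding errors and inexact eigenvectors.

## References

[1] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.

[2] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).

[3] P. Deift, C. S. Güntürk and F. Krahmer, *An optimal family of exponentially accurate one-bit sigma-delta quantization schemes*, Comm. Pure Appl. Math., 64 (2011).

[4] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

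[5] H. Ehlich and K. Zeller, *Schwankung von Polynomen zwischen Gitterpunkten*, Math. Z., 86 (1964).

[6] J. Erhel and F. Guyomarc'h, *An augmented conjugate gradient method for solving consecutive symmetric positive definite linear systems*, SIAM J. Matrix Anal. Appl., 21 (2000).

[7] M. Freitag, P. Kürschner and J. Pestana, *GMRES convergence bounds for eigenvalue problems*, arXiv:1609.06201, 2016.

[8] L. Giraud, D. Ruiz and A. Touhami, *A comparative study of iterative solvers exploiting spectral information for SPD systems*, SIAM J. Sci. Comput., 27 (2006).

[9] G. H. Golub and Q. Ye, *Inexact preconditioned conjugate gradient method with inner-outer iteration*, SIAM J. Sci. Comput., 21 (1999).

[10] C. S. Güntürk, *One-bit sigma-delta quantization with exponential accuracy*, Comm. Pure Appl. Math., 56 (2003).

[11] T. Y. Hou, D. Huang, K. C. Lam and Z. Zhang, *A fast hierarchically preconditioned eigensolver based on multiresolution matrix decomposition*, arXiv:1804.03415, 2018.

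[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] R. A. Nicolaides, *Deflation of conjugate gradients with applications to boundary value problems*, SIAM J. Numer. Anal., 24 (1987).

[14] J. D. Riley, *Solving systems of linear equations with a positive definite, symmetric, but possibly ill-conditioned matrix*, Math. Tables Aids Comput., 9 (1955).

[15] Y. Saad, M. Yeung, J. Erhel and F. Guyomarc'h, *A deflated version of the conjugate gradient algorithm*, SIAM J. Sci. Comput., 21 (2000).

[16] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.

[17] M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC, 2018.

[18] Y. Su and Z. Bai, *Solving rational eigenvalue problems via linearization*, SIAM J. Matrix Anal. Appl., 32 (2011).

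[19] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.
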